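# Logarithmic Regret in Streaming Bandits Costs a Fractional Iterate of the Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming bandits with $K$ arms, memory for $M<K$ of them, and a constant number $B$ of passes. Known instance-dependent bounds fix a polynomial dependence on the gap $\Delta$ and then pay a polynomial in the horizon $T$. We ask the reverse question: if the regret must be $O(\log T)$, how must it depend on $\Delta$?

One pass cannot give logarithmic regret. For $B\ge2$ the answer is a $B$-th compositional root of the exponential, that is, a function $E_{1/B}$ whose $B$-fold iterate is $\exp$. No algorithm has regret at most $E_{1/B}(C\Delta^{-2})\log T$, for any constant $C$, even with $K-1$ stored arms and randomly ordered passes. For every $\eta>0$, an algorithm with two stored arms attains the Lai–Robbins constant and has regret $O\big(\sum_{x}(\log T/\Delta_x+E_{1/B}(C\Delta_x^{-2-\eta}))\big)$ at every horizon. With two passes the price is therefore half-exponential.

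Both statements follow from a necessary and sufficient condition on an arbitrary regular function of the gap. We also show that the centralized bound $O(\sum_x\log T/\Delta_x)$ can take effect at horizon $\exp(\Theta(\Delta^{-2/(B-1)}))$, and no earlier.

## 1 Introduction

In the stochastic multi-armed bandits problem, a learner pulls one of $K$ arms in each of $T$ rounds. Its regret is the reward it loses against the best arm. When all arms are available at all times, UCB has regret $O(\sum_x\log T/\Delta_x)$, where $\Delta_x$ is the gap of arm $x$ [ACF02]. The optimal coefficient of $\log T$ was identified by Lai and Robbins [LR85].

The streaming model describes action sets that do not fit in memory. Arms arrive one after another, only $M<K$ can be held, and a dropped arm is unavailable until the next pass. The learner must therefore decide how long to study the arms it holds before it knows whether a much better one lies ahead.

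With a constant number $B$ of passes, the known instance-dependent bounds are polynomial in $T$. Agarwal, Khanna and Patil [AKP22] give the upper bound $\tilde O((B+T^{1/(B+1)})\sum_x1/\Delta_x)$. Li, Zhang, Wang and Li [LZWL23] state the lower bound $\Omega(T^{1/(B+1)}\sum_x\mu^*/\Delta_x)$ and conclude that streaming adds an unavoidable polynomial factor to the logarithmic rate. For one pass, Ye, Zhang and Zhao [YZZ25] trade the power of $T$ against the power of $1/\Delta_x$.

These lower bounds use instances that change with $T$. They do not exclude logarithmic regret on every fixed instance, with a worse dependence on the gap. To our knowledge, that dependence has not been studied. It turns out to exceed every quasi-polynomial and to stay below every stretched exponential.

**Table 1.** Results for fixed $K$, $B$ and $2\le M<K$. Here $\Delta$ is the smallest positive gap and $\eta>0$ is arbitrary.

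| | Previous bounds | Our LB (Theorems 3, 6) | Our UB (Theorems 7, 8) |
|---|---|---|---|
| One pass | $\Theta(T^{\frac1{a+1}}\sum_x\Delta_x^{1-2a})$, $a\ge1$ [YZZ25] | $O(\log T)$ is impossible | – |
| $B\ge2$ passes | $\tilde O(T^{\frac1{B+1}}\sum_x\Delta_x^{-1})$ [AKP22] | $E_{1/B}(C\Delta^{-2})\log T$ is impossible | $O\big(\sum_x(\frac{\log T}{\Delta_x}+E_{1/B}(C\Delta_x^{-2-\eta}))\big)$, with the Lai–Robbins constant |
| Horizon at which the UCB bound starts | – | $\exp(\Omega(\Delta^{-2/(B-1)}))$ | $\exp(O(\Delta^{-2/(B-1)}))$ |

**Our Contributions.** We determine the functions $F$ for which a $B$-pass algorithm can guarantee regret $F(C/\Delta^2)\log T$. Under a regularity condition on $F$, the answer depends on one ratio, in which $F^{\circ B}$ is the $B$-fold iterate:

$$\rho_B(u)=\frac{\log F^{\circ B}(u)}{u\,\log\big(F(u)/F(u/2)\big)}.$$

The guarantee is attainable if and only if $\liminf_{u\to\infty}\rho_B(u)>0$. It is attainable together with the Lai–Robbins constant if and only if $\rho_B(u)\to\infty$ (Corollary 9).

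The criterion does not involve the memory: two stored arms attain every function that $K-1$ can. Our lower bound lets $F$ multiply $\log T$, while our algorithm pays $F$ only as a term independent of $T$. So these two forms of guarantee are equivalent as well.

On the scale of fractional iterates of $\exp$, the threshold is $E_{1/B}(\Delta^{-2-o(1)})$ (Corollary 10). Every additional pass lowers it strictly, but no constant number of passes makes it quasi-polynomial. We also find the first horizon at which the centralized bound can hold with no extra term.

**Notations.** Logarithms are natural unless a base is shown, and $[K]=\{1,\dots,K\}$. We write $\mathrm{kl}(a,b)$ for the relative entropy between Bernoulli distributions with means $a$ and $b$. Sums $\sum_x$ range over suboptimal arms. The number of pulls of arm $x$ in the first $t$ rounds is $N_x(t)$.

## 2 Problem Setup

Arm $x\in[K]$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_x$. Let $x^*$ be an optimal arm, with mean $\mu^*$. Put $\Delta_x=\mu^*-\mu_x$, and let $\Delta$ be the smallest positive gap. The algorithm knows $T$, and

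$$\mathrm{Regret}(\mathcal A)=\sum_x\Delta_x\,\mathbb E[N_x(T)].$$

The stream consists of $B$ passes, each a permutation of the arms. At any moment the algorithm may pull a stored arm, discard a stored arm, or read the next arm into memory. Only pulls consume rounds. At most $M$ arms may be stored, including the one just read. Throughout, $2\le M<K$ and $B$ are fixed.

Our upper bounds hold for every sequence of permutations, and use $O(1)$ numbers besides the two stored arms. Our lower bounds allow the algorithm to remember its whole history, including arm identities. They hold in each of the following models.

- **(O1)** The $B$ permutations are independent and uniformly random.
- **(O2)** Every pass has the order $1,\dots,K$, and $K>BM$.

A lower bound under (O1) implies one for worst-case orders.

An algorithm is *asymptotically optimal* if, on every Bernoulli instance with means in $(0,1)$,

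$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(\mathcal A)}{\log T}\le\sum_x\frac{\Delta_x}{\mathrm{kl}(\mu_x,\mu^*)}.$$

This constant cannot be improved even without a memory limit [LR85].

**Definition 1 (Regular function).** A continuous nondecreasing $F:(0,\infty)\to[1,\infty)$ is *regular* if $\kappa(u):=\log(F(u)/F(u/2))$ is nondecreasing and $\kappa(u)/\log u\to\infty$ as $u\to\infty$. We set $\rho_B(u)=\log F^{\circ B}(u)/(u\kappa(u))$.

**Definition 2 (Attainable function).** $F$ is *attainable in $B$ passes* if there are a $B$-pass algorithm and a constant $C\ge1$ such that

$$\mathrm{Regret}(\mathcal A)\le F(C/\Delta^2)\log T\tag{1}$$

for all $T\ge2$, all instances with a suboptimal arm, and all orders.

We use two properties of regular functions.

- **(R1)** For every $A>0$ and all large $u$, we have $F(u)\ge e^{\kappa(u)}\ge(u\kappa(u))^A$.
- **(R2)** For $0<v\le u$, we have $F(u)\le F(v)\,e^{\kappa(u)\lceil\log_2(u/v)\rceil}\le F(v)\,e^{u\kappa(u)/v}$.

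The first is immediate from the definition. The second follows by halving $u$ repeatedly and using $\lceil\log_2z\rceil\le z$ for $z\ge1$. Taking $v=1$ in (R2) shows that $\rho_1(u)\to0$ for every regular $F$.

To define fractional iterates we use the generalized exponential of [CO84]. Let $\phi(s)=s$ on $[0,1]$ and $\phi(s+1)=e^{\phi(s)}$ for $s\ge0$. For $a,z\ge0$ put

$$E_a(z)=\phi\big(\phi^{-1}(z)+a\big).$$

Then $E_a\circ E_b=E_{a+b}$ and $E_1=\exp$. In particular $E_{1/B}^{\circ B}=\exp$.

## 3 Lower Bound on the Gap Dependence

**Theorem 3.** Let $F$ be regular. Suppose a $B$-pass algorithm satisfies (1) for all $T\ge2$ on all Bernoulli instances, under (O1) or under (O2). Then $\liminf_{u\to\infty}\rho_B(u)>0$. If the algorithm is also asymptotically optimal in that model, then $\rho_B(u)\to\infty$.

We first explain where the iterate comes from. The first pass must end within $O(\log T)$ rounds, because its last arm may be much better than the others. After $n$ rounds, the algorithm can still have dropped an arm that is better by $n^{-1/2}$. If that arm comes late in the next pass, the guarantee forces the algorithm to reach it within roughly $F(n)$ rounds. Each later pass repeats this step. After the last pass, the waiting time is the whole horizon. Hence $F^{\circ B}(\log T)\gtrsim T$, which says that $F^{\circ B}$ is at least exponential.

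The factor $\kappa$ in $\rho_B$ refines the first step. After $n$ rounds, a gap $\delta$ is overlooked with probability $e^{-O(n\delta^2)}$. The adversary gains by enlarging $\delta$ as long as the permitted regret falls faster than this probability. The two rates balance at $\delta^{-2}\approx u$, where $u\kappa(u)\approx n$.

### 3.1 Some Arm Is Starved

Let $\mathbb P_0$ be the law of the interaction when every arm is Bernoulli$(1/2)$. Put

$$\lambda=\frac1{(B+1)K^B}.$$

**Lemma 4.** Under (O1) or (O2), fix a $B$-pass algorithm and integers $0=t_0<t_1<\dots<t_{B+1}\le T$. There are $p\in[B+1]$ and $j\in[K]$ with

$$\mathbb P_0\big[N_j(t_p)\le t_{p-1}\big]\ge\lambda.$$

This is the only step that uses the memory limit. It places no restriction on how the algorithm chooses the lengths of its passes. The proof is in Appendix A.1.

### 3.2 The Hard Instances

> **Instance $\nu_{j,\delta}$.** Given $j\in[K]$ and $0<\delta<1/2$, arm $j$ is Bernoulli$(1/2+\delta)$ and all other arms are Bernoulli$(1/2)$.

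**Lemma 5.** In Lemma 4, assume also that $t_p\ge2t_{p-1}$ for all $p$. There are $p\in[B+1]$ and $j\in[K]$ such that, for every $0<\delta<1/2$, the regret on $\nu_{j,\delta}$ is at least

$$\frac{\lambda^2}2\,\delta\,t_p\,(1-4\delta^2)^{t_{p-1}}.$$

For $\delta\le1/4$, the last factor is at least $e^{-6\delta^2t_{p-1}}$.

Theorem 3 follows by letting the times $t_p$ follow an orbit of $F$. The proofs are in Appendices A.2 and A.3.

## 4 Lower Bound on the Burn-in Time

One may also allow no extra term, and ask how large $T$ must be before the centralized bound holds.

**Theorem 6.** Under (O1) or (O2), the following hold.

(a) No one-pass algorithm has regret $O(\log T)$ on every Bernoulli instance, even if the hidden constant may depend arbitrarily on the instance.

(b) Let $B\ge2$ and $C\ge1$. There is $c=c(K,B,C)>0$ such that, for all large $T$, every $B$-pass algorithm has a Bernoulli instance with

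$$\log T\ge c\,\Delta^{-2/(B-1)}\qquad\text{and}\qquad\mathrm{Regret}(\mathcal A)>C\sum_x\frac{\log T}{\Delta_x}.$$

The proof, in Appendix B, uses the same instances with geometrically spaced times.

## 5 Upper Bound

**Theorem 7.** Let $F$ be regular with $\liminf_{u\to\infty}\rho_B(u)>0$. There are a $B$-pass algorithm storing two arms, and constants $C_1,T_0$ depending only on $F$ and $B$, such that for $T\ge T_0$, every instance and all orders,

$$\mathrm{Regret}(\mathcal A)\le C_1\sum_x\frac{\log T}{\Delta_x}+8KB\sum_x\Delta_x\,F\!\left(\frac{512}{\Delta_x^2}\right).\tag{2}$$

In particular, $F$ is attainable in $B$ passes. If $\rho_B(u)\to\infty$, the same algorithm is asymptotically optimal.

**Theorem 8.** For $B\ge2$ there are a $B$-pass algorithm storing two arms and a constant $C=C(K,B)$ such that $\mathrm{Regret}(\mathcal A)\le C\sum_x\log T/\Delta_x$ whenever $\log T\ge C\Delta^{-2/(B-1)}$.

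Both theorems use one algorithm, described and analyzed in Appendix C. Each pass selects a champion. Before the next pass, the champion is sampled heavily to obtain a reliable lower bound on $\mu^*$. Arriving arms are then tested sequentially against this bound, up to a cap on their pulls. For Theorem 7 the caps follow an orbit of $F$, like the times in the lower bound.

Theorems 3 and 7 give the characterization.

**Corollary 9.** A regular $F$ is attainable in $B$ passes if and only if $\liminf_{u\to\infty}\rho_B(u)>0$. It is attainable by an asymptotically optimal algorithm if and only if $\rho_B(u)\to\infty$.

For large $u$ we have $\kappa(u)\le\log F(u)$, and $\kappa(u)\to\infty$. So it is necessary that $F^{\circ B}(u)\ge e^u$ for all large $u$, and sufficient that $F^{\circ B}(u)\ge F(u)^u$ for all large $u$.

**Corollary 10.** Let $B\ge2$ and $\eta>0$.

(a) There is no constant $C$ for which a $B$-pass algorithm has regret at most $E_{1/B}(C\Delta^{-2})\log T$ on all instances and for all $T\ge2$.

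(b) There are an asymptotically optimal $B$-pass algorithm storing two arms and a constant $C=C(K,B,\eta)$ such that, for all $T\ge2$,

$$\mathrm{Regret}(\mathcal A)\le C\sum_x\left(\frac{\log T}{\Delta_x}+E_{1/B}\big(C\Delta_x^{-2-\eta}\big)\right).$$

Appendix D proves this corollary and three consequences:

- No constant number of passes gives regret $O(\exp(\log^k(1/\Delta))\log T)$, for any $k$.
- Two passes give regret $O(\sum_x\log T/\Delta_x+\exp(\Delta^{-\eta}))$, for every $\eta>0$.
- For every $B\ge2$, some function is attainable in $B+1$ passes but not in $B$.

## 6 Related Work

**Streaming Bandits.** Liau, Price, Song and Yang [LPSY18] obtain logarithmic regret in constant space, with a number of passes that grows as the gap shrinks. Worst-case regret is studied for one pass in [MPK21, Wan23], and for several passes in [AKP22, LZWL23, HYZ25].

The closest work is the instance-dependent lower bound of [LZWL23], which prompted our question, and the one-pass trade-off of [YZZ25]. Our proofs use neither result. Testing arriving arms against an estimate of $\mu^*$, under growing caps, is the design of [LPSY18, AKP22]. Our argument for (O2) follows the nested layers of [AKP22]. Exploiting the order of later passes to reach $M=K-1$ is an idea of [HYZ25].

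**Batched Bandits.** Choosing a time grid and applying the pigeonhole principle is the technique of Gao, Han, Ren and Zhou [GHRZ19], who built on [PRCS16]. Our calibration step comes from the double explore-then-commit strategy of Jin, Xu, Xiao and Gu [JXXG21]. Taken alone, the asymptotic optimality of our two-pass algorithm is a streaming version of their result. Our rejection rule is the confidence bound of KL-UCB [GC11]. Ren, Jin and Xu [RJX24] show that three batches in expectation are necessary and sufficient for asymptotic optimality in linear bandits. These works do not determine the gap dependence that logarithmic regret forces under a fixed budget of batches.

**Pure Exploration Setting.** Streaming best-arm identification was introduced in [AW20]. Trade-offs between passes and samples appear in [JHTX21, AW24]. There the cost is the number of samples, and there is no horizon for the passes to reach.

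**Fractional Iterates.** Compositional roots of the exponential were studied by Kneser [Kne50] and Szekeres [Sze62]. Half-exponential functions occur in circuit lower bounds [MVW99], where they describe the reach of a proof method. Here they occur in both the upper and the lower bound.

## 7 Discussion and Conclusion

With at least two passes, the polynomial factor in $T$ can be removed from instance-dependent streaming regret, and even the Lai–Robbins constant can be kept. The cost moves to the gap, where it is a $B$-th compositional root of the exponential.

Our bounds are not tight in $K$, and the constants in the lower bound deteriorate with $B$. We also leave open the case of a single fixed order with $K\le BM$, which Lemma 4 does not cover.

## References

- [ACF02] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
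- [AKP22] A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT 2022.
- [AW20] S. Assadi, C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC 2020.
- [AW24] S. Assadi, C. Wang. The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. COLT 2024.
- [CO84] C. W. Clenshaw, F. W. J. Olver. Beyond floating point. *J. ACM*, 1984.
- [GC11] A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT 2011.
- [GHRZ19] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS 2019.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [HYZ25] Y. He, Z. Ye, C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. SODA 2025.
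- [JHTX21] T. Jin, K. Huang, J. Tang, X. Xiao. Optimal streaming algorithms for multi-armed bandits. ICML 2021.
- [JXXG21] T. Jin, P. Xu, X. Xiao, Q. Gu. Double explore-then-commit: asymptotic optimality and beyond. COLT 2021.
- [Kne50] H. Kneser. Reelle analytische Lösungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. *J. Reine Angew. Math.*, 1950.
- [LPSY18] D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS 2018.
- [LR85] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- [LZWL23] S. Li, L. Zhang, J. Wang, X.-Y. Li. Tight memory-regret lower bounds for streaming bandits. arXiv:2306.07903.
- [MPK21] A. Maiti, V. Patil, A. Khan. Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization. NeurIPS 2021.
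- [MVW99] P. B. Miltersen, N. V. Vinodchandran, O. Watanabe. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. COCOON 1999.
- [PRCS16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- [RJX24] X. Ren, T. Jin, P. Xu. Optimal batched linear bandits. ICML 2024.
- [Sze62] G. Szekeres. Fractional iteration of exponentially growing functions. *J. Austral. Math. Soc.*, 1962.
- [Wan23] C. Wang. Tight regret bounds for single-pass streaming multi-armed bandits. ICML 2023.
- [YZZ25] Z. Ye, C. Zhang, J. Zhao. Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits. arXiv:2503.02428.

## Appendix A: Proof of the Lower Bound on the Gap Dependence

### A.1 Proof of Lemma 4

If the algorithm has not finished the stream by round $T$, let it read and discard the remaining arms afterwards. We define times $0=\tau_0\le\tau_1\le\dots\le\tau_{B+1}=T$ and arms $J_1,\dots,J_{B+1}$ such that, with probability at least $K^{-(B-1)}$,

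$$J_p\text{ is not pulled in rounds }\tau_{p-1}+1,\dots,\tau_p,\quad\text{for every }p\in[B+1].\tag{3}$$

*Model (O1).* For $p\le B$, let $\tau_p$ be the number of pulls made before the last read of pass $p$. Let $J_1$ be the last arm of pass 1. Let $J_{p+1}$ be the least arm that is not stored just after the last read of pass $p$. It exists because $M<K$.

For $p<B$, the permutation of pass $p+1$ is independent of the history up to that read. So $J_{p+1}$ is its last arm with conditional probability $1/K$. With probability $K^{-(B-1)}$ this happens for all $p<B$. Then (3) holds for $p\le B$. It holds for $p=B+1$ because no reads remain.

*Model (O2).* Let $J_1=K$. For $p\le B$, let $\tau_p$ be the number of pulls made before $J_p$ is read in pass $p$. Just after this read, one of the $M+1$ arms $J_p-M,\dots,J_p$ is not stored. Let $J_{p+1}$ be the largest such arm. These indices are valid, since $J_p\ge K-(p-1)M\ge M+1$.

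Arm $J_{p+1}$ does not appear again in pass $p$. Hence (3) holds surely.

*Conclusion.* On the event (3), take the least $p\ge1$ with $\tau_p\ge t_p$. It exists because $\tau_{B+1}=T$. Then $\tau_{p-1}\le t_{p-1}$, so $N_{J_p}(t_p)\le\tau_{p-1}\le t_{p-1}$.

The $(B+1)K$ events $\{N_j(t_p)\le t_{p-1}\}$ therefore cover an event of probability at least $K^{-(B-1)}$. One of them has probability at least $\lambda$. ∎

### A.2 Proof of Lemma 5

Take $p$ and $j$ from Lemma 4. Write $t=t_{p-1}$ and $\mathcal E=\{N_j(t_p)\le t\}$.

Draw the reward sequence of each arm in advance. To decide $\mathcal E$, run the algorithm until round $t_p$ ends or it requests reward number $t+1$ of arm $j$. Thus $\mathcal E$ depends on arm $j$ only through its first $t$ rewards.

Let $\mathbb P_\delta$ be the law under $\nu_{j,\delta}$. Let $Z$ be the likelihood ratio of these $t$ rewards, of $\mathbb P_0$ with respect to $\mathbb P_\delta$. Then

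$$\mathbb E_\delta[Z^2]=\left(\frac{1/4}{1/2+\delta}+\frac{1/4}{1/2-\delta}\right)^t=(1-4\delta^2)^{-t}.$$

By Cauchy–Schwarz,

$$\lambda^2\le\big(\mathbb E_\delta[Z\mathbf 1_{\mathcal E}]\big)^2\le(1-4\delta^2)^{-t}\,\mathbb P_\delta[\mathcal E].$$

On $\mathcal E$, at least $t_p-t\ge t_p/2$ pulls go to arms with gap $\delta$. This proves the bound. For $\delta\le1/4$ we have $-\log(1-4\delta^2)\le4\delta^2/(1-4\delta^2)\le6\delta^2$. ∎

### A.3 Proof of Theorem 3

Let $C$ be the constant in (1). Suppose $\delta_0\in(0,1/2)$ and $\gamma>0$ satisfy

$$\mathrm{Regret}(\mathcal A)\le\gamma\delta_0\log T\quad\text{on }\nu_{j,\delta_0},\text{ for all }j\text{ and all large }T.\tag{4}$$

We will show that

$$\liminf_{u\to\infty}\rho_B(u)\ge\beta:=\frac{\lambda^2}{192\,C\gamma}.\tag{5}$$

This proves both parts. By (1), condition (4) holds with $\delta_0=1/4$ and $\gamma=4F(16C)$. For an asymptotically optimal algorithm, it holds for every $\delta_0$ with $\gamma=K/\mathrm{kl}(1/2,1/2+\delta_0)$. This $\gamma$ tends to $0$ as $\delta_0\uparrow1/2$.

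Suppose (5) fails, and take a large $u$ with $\rho_B(u)<\beta$. Put $u_1=u$ and $u_{p+1}=F(u_p)$, and set

$$T=\lceil e^{\beta u\kappa(u)}\rceil,\qquad t_1=\left\lceil\frac{u\kappa(u)}{48C}\right\rceil,\qquad t_p=\lceil u_p\rceil\quad(2\le p\le B+1).$$

Since $\rho_B(u)<\beta$, we have $t_{B+1}\le T$. For large $u$ we have $\log T\le\frac32\beta u\kappa(u)$, and (R1) gives $t_p\ge2t_{p-1}$. Let $p$ and $j$ be given by Lemma 5.

*Case $p=1$.* The regret on $\nu_{j,\delta_0}$ is at least

$$\frac{\lambda^2\delta_0\,u\kappa(u)}{96C}=2\gamma\delta_0\,\beta u\kappa(u)>\gamma\delta_0\log T.$$

This contradicts (4).

*Case $p\ge2$.* Put $v=u_{p-1}\ge u$ and $\delta^2=2C/v$. For large $u$ we have $\delta\le1/4$. We claim that

$$6\delta^2t_{p-1}=12C\,t_{p-1}/v\le\kappa(v)/2.$$

For $p=2$, this follows from $t_1\le u\kappa(u)/(24C)$. For $p\ge3$, it follows from $t_{p-1}\le2v$ and $\kappa(v)\ge48C$.

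Also $t_p\ge F(v)=F(v/2)e^{\kappa(v)}$. So the regret on $\nu_{j,\delta}$ is at least

$$\frac{\lambda^2}{2\sqrt v}\,F(v/2)\,e^{\kappa(v)/2}.$$

By (1), it is at most $F(v/2)\log T\le\frac32\beta\,v\kappa(v)\,F(v/2)$. For large $u$, these two bounds contradict (R1). ∎

## Appendix B: Proof of the Lower Bound on the Burn-in Time

Write $\ell=\log T$, and let $T$ be large.

*Part (a).* Suppose the regret is $O(\log T)$ on every Bernoulli instance. Choose $\gamma\ge1$ such that it is at most $\gamma\ell$ on all $K$ instances $\nu_{j,1/4}$. Put $A=16\gamma/\lambda^2$, and apply Lemma 5 with $t_1=\lceil A\ell\rceil$ and $t_2=T$.

The case $p=1$ would give regret at least $2\gamma\ell$ on $\nu_{j,1/4}$. So $p=2$. Take $\delta^2=1/(24A)$, which does not depend on $T$. Then $6\delta^2t_1\le\ell/2$, and the regret on $\nu_{j,\delta}$ is at least $\lambda^2\delta\sqrt T/2$. Some $j$ occurs for infinitely many $T$, which is a contradiction.

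*Part (b).* Put $A=2e^6CK/\lambda^2$ and $q=\lceil A\ell\rceil$. Apply Lemma 5 with $t_p=q^p$ for $p\in[B]$ and $t_{B+1}=T$. Choose $\delta$ according to the resulting $p$.

- If $p=1$, take $\delta=1/4$. The regret is at least $\lambda^2q/8$.
- If $2\le p\le B$, take $\delta^2=q^{1-p}$. The regret is at least $\lambda^2e^{-6}q/(2\delta)$.
- If $p=B+1$, take $\delta^2=\ell/(12q^B)$. The regret is at least $\lambda^2\delta\sqrt T/2$.

In all cases $\delta\le1/4$ and $\delta^{-2}\le12(2A)^B\ell^{B-1}$. This gives the required $c$.

In all cases the regret is at least $CK\ell/\delta$. In the last case, this holds because $\delta^{-2}$ is polylogarithmic in $T$. Finally, $\sum_x\ell/\Delta_x=(K-1)\ell/\delta$ on $\nu_{j,\delta}$. ∎

## Appendix C: Algorithm and Proof of the Upper Bound

### C.1 Algorithm Description

The algorithm stores a champion $y$ and the arriving arm $x$. It takes integer caps $n_1,\dots,n_B\ge2$. Put

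$$n_{B+1}=T,\qquad L_p=\log(n_pn_{p+1}).$$

The confidence level $L_p$ is chosen so that a mistake in pass $p$ costs $O(1)$ expected pulls per arm in the next stage.

> **Algorithm 1: Multi-Pass Calibrated Elimination**
>
> For $p=1,\dots,B$:
>
> 1. *Calibration.* If $p=1$, set $\theta\leftarrow0$. Otherwise pull $y$ exactly $n_p$ times, let $m$ be the average of these rewards, and set $\theta\leftarrow m-\sqrt{L_p/n_p}$.
> 2. Set $\mathrm{score}\leftarrow-\infty$.
> 3. For each arm $x$ of the pass:
>    - *Test.* Pull $x$ up to $n_p$ times. After $s$ pulls with average $\bar r$, stop and *reject* $x$ if $\bar r<\theta$ and $s\cdot\mathrm{kl}(\bar r,\theta)\ge L_p$.
>    - If $x$ was not rejected and $\bar r>\mathrm{score}$, set $y\leftarrow x$ and $\mathrm{score}\leftarrow\bar r$.
>    - Keep only $y$ in memory.
>
> Play $y$ in all remaining rounds.

An arriving arm that is already the champion is tested like any other. The algorithm halts after round $T$.

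### C.2 Theoretical Analysis

We analyze the run in which all passes are completed and the final champion is then pulled $T$ times. This can only increase the number of pulls of each arm.

Give every calibration and every test its own independent reward sequence. Let $\bar r^{\,p}_{x,s}$ be the average of the first $s$ rewards for the test of $x$ in pass $p$. Let $\theta_p$ be the threshold of pass $p$, and $y_p$ the champion at its end.

For the average $\bar r_s$ of $s$ i.i.d. variables in $[0,1]$ with mean $\mu$, we use Hoeffding's inequalities [Hoe63]:

$$\mathbb P[\pm(\bar r_s-\mu)\ge z]\le e^{-2sz^2},\qquad\mathbb P[\bar r_s<\mu,\ s\,\mathrm{kl}(\bar r_s,\mu)\ge L]\le e^{-L}.$$

**Lemma 11.** For $p\in[B]$ and $z>0$,

$$\mathbb P[\Delta_{y_p}\ge z]\le\frac2{n_{p+1}}+Ke^{-n_pz^2/2}.$$

*Proof.* For $p\ge2$, condition on $y_{p-1}$. Hoeffding's inequality gives $\mathbb P[\theta_p>\mu^*]\le e^{-2L_p}\le1/n_{p+1}$. For $p=1$ this probability is zero.

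Suppose $\theta_p\le\mu^*$ and $x^*$ is rejected after $s$ pulls. Then $\bar r^{\,p}_{x^*,s}<\mu^*$ and $s\,\mathrm{kl}(\bar r^{\,p}_{x^*,s},\mu^*)\ge L_p$. A union bound over $s\le n_p$ bounds the probability of this by $n_pe^{-L_p}=1/n_{p+1}$.

Suppose $x^*$ is not rejected and $\Delta_{y_p}\ge z$. Then some arm $x$ with $\Delta_x\ge z$ has $\bar r^{\,p}_{x,n_p}\ge\bar r^{\,p}_{x^*,n_p}$. The differences of the two reward sequences lie in $[-1,1]$. So for each such arm, this has probability at most $e^{-n_pz^2/2}$. Adding the three bounds proves the lemma. ∎

**Lemma 12.** Assume $n_p\ge L_pn_{p-1}$ for $2\le p\le B$. For every suboptimal arm $x$ and every $0<\epsilon<\Delta_x/2$,

$$\mathbb E[N_x(T)]\le n_1+\frac{\sum_{p=2}^BL_p}{\mathrm{kl}(\mu_x+\epsilon,\mu^*-\epsilon)}+\frac{2B}{\epsilon^2}+8K\sum_{p=1}^Bn_{p+1}e^{-n_p\epsilon^2/8}.$$

*Proof.* Write $d=\mathrm{kl}(\mu_x+\epsilon,\mu^*-\epsilon)$. Pass 1 pulls $x$ exactly $n_1$ times. For $p\ge2$, define

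$$\mathcal B_p=\{\theta_p<\mu^*-\epsilon\}\cup\{y_{p-1}=x\}.$$

*Pulls outside $\mathcal B_p$.* Here $x$ is not pulled during calibration. If $s\ge L_p/d$ and $\bar r^{\,p}_{x,s}\le\mu_x+\epsilon$, then $\bar r^{\,p}_{x,s}<\theta_p$ and $\mathrm{kl}(\bar r^{\,p}_{x,s},\theta_p)\ge d$. So the rejection rule is met. The test therefore uses at most

$$1+\frac{L_p}d+\sum_{s\ge1}\mathbf 1\{\bar r^{\,p}_{x,s}>\mu_x+\epsilon\}$$

pulls. The expectation of this quantity is at most $1+L_p/d+1/(2\epsilon^2)$.

*Pulls on $\mathcal B_p$.* Here $x$ is pulled at most $2n_p$ times in pass $p$. We claim that

$$\mathbb P[\mathcal B_p]\le\frac2{n_p}+4Ke^{-n_{p-1}\epsilon^2/8}.\tag{6}$$

If $n_{p-1}\epsilon^2<16$, the right side exceeds $8e^{-2}>1$.

Otherwise $\sqrt{L_p/n_p}\le n_{p-1}^{-1/2}\le\epsilon/4$. Then $\mathcal B_p$ requires either $\Delta_{y_{p-1}}\ge\epsilon/2$, or a calibration average below $\mu_{y_{p-1}}-\epsilon/4$. By Lemma 11, the first event has probability at most $2/n_p+Ke^{-n_{p-1}\epsilon^2/8}$. The second has probability at most $e^{-n_p\epsilon^2/8}$. Since $L_p>1$ gives $n_p\ge n_{p-1}$, (6) follows.

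So $\mathcal B_p$ contributes at most $4+8Kn_pe^{-n_{p-1}\epsilon^2/8}$ expected pulls.

*Final stage.* By Lemma 11, $T\,\mathbb P[y_B=x]\le2+KTe^{-n_B\epsilon^2/2}$.

Now sum all contributions. Since $\epsilon<1/2$, we have $(B-1)(5+1/(2\epsilon^2))+2\le2B/\epsilon^2$. ∎

### C.3 Proof of Theorem 7

Since $\rho_1(u)\to0$, the hypothesis forces $B\ge2$. Write $\ell=\log T$. Up to (9), "large $T$" and all asymptotic notation depend only on $F$ and $B$.

**The caps.** Let $u^\circ$, $u^\bullet$ and $u^*$ be the least solutions of

$$F^{\circ B}(u^\circ)=T,\qquad u^\bullet\kappa(u^\bullet)=\sqrt\ell,\qquad F(u^*)=T.$$

For large $T$ they exist by continuity and monotonicity, and they tend to infinity with $T$. Put $u_1=\max\{u^\circ,u^\bullet\}$. Then

$$u_1\kappa(u_1)=\max\left\{\frac\ell{\rho_B(u^\circ)},\ \sqrt\ell\right\}.\tag{7}$$

For large $u$ we have $F(u)\ge u$, so $u^\circ\le u^*$. Also $u^*\kappa(u^*)=\ell/\rho_1(u^*)\ge\sqrt\ell$, so $u^\bullet\le u^*$. Hence $u_1\le u^*$.

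Define $u_{p+1}=\min\{F(u_p),u^*\}$ for $p<B$. This sequence is nondecreasing, and it stays at $u^*$ once it gets there. The inequality $F^{\circ B}(u_1)\ge T$ gives $F^{\circ(B-1)}(u_1)\ge u^*$, so $u_B=u^*$. Run Algorithm 1 with

$$n_1=\lceil u_1\kappa(u_1)\rceil,\qquad n_p=\lceil\ell^{2p}u_p\rceil\quad(2\le p\le B).$$

**The logarithmic terms.** By (7), $n_1=O(\ell)$. If $\rho_B(u)\to\infty$, then $n_1=o(\ell)$.

By (R1), $\log u^*=o(\ell)$, and so $\log n_B=o(\ell)$. Hence $L_p\le2\ell$ for all $p$, and $\sum_{p=2}^BL_p=(1+o(1))\ell$.

For large $T$, we have $n_2\ge\ell^4\ge2\ell n_1$. For $3\le p\le B$, we have $n_p\ge\ell^2n_{p-1}/2\ge2\ell n_{p-1}$. So Lemma 12 applies.

**The remaining terms.** We show that, for every $p\in[B]$ and every $v>0$,

$$n_{p+1}\,e^{-2n_p/v}\le F(2v).\tag{8}$$

First, $n_p\ge u_p\kappa(u_p)$. This is the definition for $p=1$. For $p\ge2$, it follows from $\kappa(u_p)\le\log F(u^*)=\ell$.

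Second, $n_{p+1}\le2\ell^{2B}F(u_p)$. For $p=B$, this holds because $T=F(u_B)$. By (7) and (R1),

$$2\ell^{2B}\le2(u_1\kappa(u_1))^{4B}\le e^{\kappa(u_1)}\le e^{\kappa(u_p)}.$$

Thus $n_{p+1}\le e^{\kappa(u_p)}F(u_p)$.

If $v\ge u_p$, this is at most $e^{\kappa(2u_p)}F(u_p)=F(2u_p)\le F(2v)$. If $v<u_p$, then by (R2) it is at most $F(v)e^{2u_p\kappa(u_p)/v}\le F(v)e^{2n_p/v}$. This proves (8).

**Conclusion.** Insert (8) with $v=16/\epsilon^2$ into Lemma 12. For every $0<\epsilon<\Delta_x/2$,

$$\mathbb E[N_x(T)]\le n_1+\frac{(1+o(1))\log T}{\mathrm{kl}(\mu_x+\epsilon,\mu^*-\epsilon)}+\frac{2B}{\epsilon^2}+8KB\,F\!\left(\frac{32}{\epsilon^2}\right).\tag{9}$$

Take $\epsilon=\Delta_x/4$. Pinsker's inequality bounds the denominator below by $\Delta_x^2/2$. Multiplying by $\Delta_x$ and summing over $x$ gives (2).

The right side of (2) is at most $KC_1\log T/\Delta+8K^2B\,F(512/\Delta^2)$. By (R1), $F(u)\ge uF(u/2)$ for large $u$. So for large $C$,

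$$F(C/\Delta^2)\ge(C/\Delta^2)\,F(512/\Delta^2).$$

This gives (1) for $T\ge T_0$, once $C$ is large enough. For $T<T_0$, play the first arm throughout. The regret is then at most $T_0$, which a larger $C$ absorbs.

Finally, suppose $\rho_B(u)\to\infty$, so that $n_1=o(\log T)$. Fix an instance and divide (9) by $\log T$. Let $T\to\infty$, and then let $\epsilon\to0$. This gives asymptotic optimality. ∎

### C.4 Proof of Theorem 8

Put $\ell=\log T$, $q=\lceil2\ell\rceil$ and $n_p=q^p$ for $p\in[B]$. The hypothesis implies $\ell\ge C$, so we may assume that $T$ is large. Then $n_B\le T$ and $L_p\le2\ell\le q$, so Lemma 12 applies. Take $\epsilon=\Delta_x/4$.

The first three terms of Lemma 12 sum to $O(B\ell/\Delta_x^2)$. For $p<B$,

$$n_{p+1}e^{-n_p\Delta_x^2/128}=q\,n_pe^{-n_p\Delta_x^2/128}\le128\,q/\Delta_x^2.$$

If $C\ge128$, then $\ell^{B-1}\Delta_x^2\ge128$, and so $Te^{-n_B\Delta_x^2/128}\le1$. Hence $\mathbb E[N_x(T)]=O(KB\ell/\Delta_x^2)$. ∎

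## Appendix D: Fractional Iterates and Proof of Corollary 10

**Lemma 13.** Let $0<a<1$. The function $E_a$ is increasing and convex, and $E_a(e^z)=e^{E_a(z)}$ for $z\ge0$. As $z\to\infty$,

$$\frac{\log E_a(z)}{\log z}\to\infty\qquad\text{and}\qquad\log E_a(z)=z^{o(1)}.$$

*Proof.* Monotonicity and commutation with $\exp=E_1$ follow from the definition.

The function $\phi$ is continuously differentiable on $[0,\infty)$, with $\phi'=1$ on $[0,1]$ and $\phi'(s+1)=e^{\phi(s)}\phi'(s)$. Extend $\phi$ by zero to negative arguments. By induction,

$$\log\phi'(s)=\sum_{i\ge1}\phi(s-i)\qquad(s\ge0).$$

So $\phi'$ is nondecreasing and unbounded, and the extended $\phi$ is convex. The same formula then shows that $\log\phi'$ is convex. Therefore $E_a'(\phi(s))=\phi'(s+a)/\phi'(s)$ is nondecreasing, and $E_a$ is convex.

Next, $E_a(t)-t\ge a\,\phi'(\phi^{-1}(t))\to\infty$. With $t=\log\log z$, commutation gives

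$$\frac{\log E_a(z)}{\log z}=e^{E_a(t)-t}\to\infty.$$

For the last claim, let $w=E_a(t)=\log\log E_a(z)$. Then $\log z=E_1(t)=E_{1-a}(w)$. Since $E_{1-a}$ outgrows every polynomial, $w=o(\log z)$. ∎

**Proof of Corollary 10.** For $b\ge1$, let $F(u)=E_{1/B}(\max\{u,1\}^b)$. By Lemma 13, the function

$$G(s):=\log F(e^s)=E_{1/B}(b\max\{s,0\})$$

is convex, and $G(s)/s^2\to\infty$. Convexity makes $\kappa(u)=G(\log u)-G(\log(u/2))$ nondecreasing. For $u>2$ it also gives

$$\kappa(u)\ge(\log2)\,\frac{G(\log u)-G(0)}{\log u}.$$

Hence $\kappa(u)/\log u\to\infty$, and $F$ is regular. Moreover, $\kappa(u)\le\log F(u)=u^{o(1)}$.

For $b=1$ and $u\ge1$, we have $F^{\circ B}(u)=e^u$. So $\rho_B(u)=1/\kappa(u)\to0$, and Theorem 3 gives part (a).

For $b=1+\eta/2$, we have $F\ge E_{1/B}$, and so $F^{\circ B}(u)\ge\exp(u^b)$. Thus $\rho_B(u)\ge u^{\eta/2-o(1)}\to\infty$. Theorem 7 gives part (b), with the horizons $T<T_0$ absorbed into $C$. ∎

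The three consequences listed in Section 5 follow from Lemma 13.

- The function $E_{1/B}(u)=\exp(E_{1/B}(\log u))$ outgrows $\exp(\log^ku)$ for every $k$. So part (a) excludes every quasi-polynomial.
- We have $E_{1/2}(C\Delta^{-3})=\exp(\Delta^{-o(1)})$ as $\Delta\to0$. So part (b) gives every stretched exponential with two passes.
- We have $E_{1/B}=E_{1/(B+1)}\circ E_{1/(B(B+1))}$, and the inner function outgrows every polynomial. So $E_{1/B}(u)\ge E_{1/(B+1)}(u^2)$ for large $u$. Hence $E_{1/B}(\max\{u,1\})$ is attainable in $B+1$ passes, while part (a) excludes it in $B$ passes.
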